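# A SHORT PROOF OF CARLSSON'S THEOREMS ON APPROXIMATION BY SUMS OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson showed that the nodes computed from the Hankel matrix of a sampled function converge as the sampling is refined. He stated the same for the weights, and gave an $L^2$ error bound for a second algorithm. We give short, self-contained proofs of these results that use no Hardy space theory. The functions have compact support, and the singular value in use is assumed to be simple. Convergence is proved for continuous functions, the weights being defined precisely when the nodes are distinct. The $L^2$ bound is proved for $C^1$ functions, with nodes counted with multiplicity. The required case of the Adamjan–Arov–Krein theorem is derived from one convolution identity.

## 1. Introduction

Let $A$ be a continuous function with compact support in $\mathbb R^+=[0,\infty)$, and suppose that we want an approximation

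$$A(x)\approx A_{ap}(x)=\sum_{k=1}^n c_ke^{i\zeta_kx} \tag{1.1}$$

with nodes $\zeta_k$ in the upper half plane $\mathbb C^+$ and weights $c_k\in\mathbb C$. Beylkin and Monzón [3] compute nodes from a singular vector of a Hankel matrix of samples of $A$. Carlsson [5] analyzed a modification of their method. His main theorem [5, Theorem 6.1] says that its nodes and weights converge, as the sampling interval tends to zero, to those given by an integral Hankel operator. The proof for the weights is omitted there. His other principal result [5, Theorem 7.1] bounds the $L^2$ error of a second algorithm.

We prove both theorems, including the statement about the weights. Their difficulty lies in the theorem of Adamjan, Arov and Krein (AAK) [1], which [5] quotes. We therefore prove the case of it that is needed, namely that of an integrable symbol and a simple singular value. Beyond basic facts on compact operators and convolutions, we use only the uniqueness theorem for the Laplace transform, the solution of linear differential and difference equations with constant coefficients, and Hurwitz's theorem.

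Section 2 describes the results of [5] and the earlier proofs. Section 3 constructs the nodes and weights, for sampled and unsampled functions at the same time. The two theorems are then proved in Sections 4 and 5.

## 2. Review of Carlsson's results and of earlier proofs

As in [5], $C_0(\mathbb R^+)$ and $C_0^1(\mathbb R^+)$ denote the continuous and the continuously differentiable functions with compact support in $[0,\infty)$. They need not vanish at $0$. We consider the operators

$$\Gamma_Af(x)=\int_0^\infty A(x+y)f(y)\,dy,\qquad \Gamma_{\mathcal S_NA}=\Big(\frac1NA\Big(\frac{j+k}N\Big)\Big)_{j,k\ge0}$$

on $L^2(\mathbb R^+)$ and $l^2$. Their singular values are $\sigma_0\ge\sigma_1\ge\dots$ and $\sigma_0(N)\ge\sigma_1(N)\ge\dots$. We call $\sigma_n$ *simple* if $\sigma_{n-1}>\sigma_n>\sigma_{n+1}$, where $\sigma_{-1}=\infty$. A singular vector of an operator $\Gamma$ is a unit eigenvector of $\Gamma^*\Gamma$.

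Fix $n$. Algorithm 1 of [5] takes the polynomial whose coefficients form a singular vector for $\sigma_n(N)$, and finds its zeroes $z_k(N)$ in the unit disc $\mathbb D$. The nodes are $\zeta_k(N)=-iN\log z_k(N)$, with the principal logarithm. The weights are chosen so that $A_{ap}(N)=\sum_k c_k(N)e^{i\zeta_k(N)x}$ satisfies

$$\|\Gamma_{\mathcal S_N(A-A_{ap}(N))}\|=\sigma_n(N). \tag{2.1}$$

In the unsampled problem, $U$ is a singular vector for $\sigma_n$, the $\zeta_k$ are the zeroes in $\mathbb C^+$ of $\int_0^\infty U(x)e^{i\zeta x}dx$, and the $c_k$ in (1.1) are chosen so that

$$\|\Gamma_{A-A_{ap}}\|=\sigma_n. \tag{2.2}$$

Theorem 6.1 of [5] asserts that $\zeta_k(N)\to\zeta_k$ and $c_k(N)\to c_k$ if $A\in C_0^1(\mathbb R^+)$ and the non-zero singular values of $\Gamma_A$ are distinct.

The argument in [5] uses the theorems of AAK, Beurling and Hartman on the disc, and that of Nehari for the second algorithm. It carries them to the half plane by a conformal map, and estimates the sampling error in a Haar basis. The subject is pursued in [2].

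For the AAK theorem itself, see [1, 4, 9]. The standard proof factors out an inner function $\theta$ from the singular vector. It bounds the degree of $\theta$ by showing that $\sigma_n$ is a multiple singular value of a second Hankel operator, the composition of the first with multiplication by $\theta$. Gérard and Pushnitski [6] streamline this argument by means of weighted model spaces. Closest to our aim is the proof of Plonka and Pototskaia [10], which uses only linear algebra and Fourier analysis. It treats Hankel matrices of finite exponential sums, and it also passes through a Blaschke product and the second operator.

We keep two ideas from [1]: the unimodular symbol, which is our operator $J$, and the use of two opposite dimension estimates. The simplification is in Lemma 3.2. The subspace that the standard proof reaches by factorization can be written down directly, by convolving the singular vector with the functions orthogonal to its right translates. Its key property is then just a restatement of that orthogonality. This removes the inner functions, the second operator and the conformal map. The same convolutions give a formula for the weights in which one can pass to the limit.

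We have not seen this argument elsewhere, although we were unable to consult [2] and [4]. We make no claim about the AAK theorem for general bounded Hankel operators.

## 3. Hankel operators on a half line or a grid

### 3.1. Notation and elementary facts

Let $h\ge0$. If $h=0$, let $G=\mathbb R$ with Lebesgue measure. If $h>0$, let $G=h\mathbb Z$ with mass $h$ at each point. Integrals and convolutions in this section refer to that measure.

Put $G^+=G\cap[0,\infty)$ and extend functions on $G^+$ by zero. Let $P$ be the orthogonal projection of $L^2(G)$ onto $\mathcal H=L^2(G^+)$, and put $S_tf(x)=f(x-t)$ for $t\in G$. The exponentials are

$$e_w(x)=e^{iwx},\ \ w\in\Omega=\mathbb C^+\quad(h=0),\qquad\quad e_w(x)=w^{x/h},\ \ w\in\Omega=\mathbb D\quad(h>0),$$

for $x\in G^+$. For $f\in\mathcal H$, the transform $\check f(w)=\int fe_w$ is analytic in $\Omega$ and determines $f$.

The following classical fact underlies Kronecker's theorem [8].

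**LEMMA 3.1.** *Let $V\subset\mathcal H$ be a finite dimensional subspace, invariant under $PS_{-t}$ for all $t\in G^+$. Then $V$ is spanned by finitely many chains $e_w,\partial_we_w,\dots,\partial_w^{m-1}e_w$ with $w\in\Omega$.*

*Proof.* If $h>0$, let $L=PS_{-h}|_V$. If $h=0$, let $L$ be the generator of the continuous matrix semigroup $PS_{-t}|_V$, so that $Lf=f'$ as distributions on $(0,\infty)$. Let $p$ be the characteristic polynomial of $L$. Every $f\in V$ satisfies $p(L)f=0$, a difference or differential equation of order $\dim V$ with constant coefficients. Hence $V$ is its full solution space, which is spanned by such chains. Square integrability forces $w\in\Omega$. □

For $a\in L^1(G^+)$ set

$$\Gamma_af(x)=\int_{G^+}a(x+y)f(y)\,dy,\qquad x\in G^+.$$

When $h=1/N$ and $a=A|_{G^+}$, this operator has the matrix $\Gamma_{\mathcal S_NA}$. By Young's inequality, $\Gamma_a$ has norm at most $\|a\|_1$ on both $L^1(G^+)$ and $\mathcal H$. It is compact on $\mathcal H$, because bounded symbols with compact support give Hilbert–Schmidt operators and are dense in $L^1$. Moreover, for $f\in\mathcal H$ and $t\in G^+$,

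$$\Gamma_aS_tf=PS_{-t}\Gamma_af,\qquad \Gamma_a^*f=\overline{\Gamma_a\bar f}. \tag{3.1}$$

*For the rest of Section 3, $a\in L^1(G^+)$, the singular value $\sigma=\sigma_n$ of $\Gamma=\Gamma_a$ is simple, and $u$ is a corresponding singular vector.*

The conjugate linear map $f\mapsto\overline{\Gamma f}$ has square $\Gamma^*\Gamma$, so it preserves the line $\mathbb Cu$. After multiplying $u$ by a unimodular constant we thus have

$$\Gamma u=\sigma\bar u. \tag{3.2}$$

We shall need that $u\in L^1$. If $a$ vanishes on $[R,\infty)$, then so does $u$, by (3.2), and this case suffices for Sections 4 and 5. In general, write $a=a_0+a_1$ with $a_0$ compactly supported and $\|a_1\|_1<\sigma$, and put $Q_jf=\sigma^{-1}\overline{\Gamma_{a_j}f}$. Then $u=Q_0u+Q_1u$ and $Q_0u$ has compact support. Hence $u=\sum_{m\ge0}Q_1^mQ_0u$, with convergence in both $L^2$ and $L^1$.

### 3.2. The dimension count

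A change of variables shows that

$$\langle S_su,S_tu\rangle=\langle S_{-s}\bar u,S_{-t}\bar u\rangle,\qquad s,t\in G.$$

Therefore $S_tu\mapsto S_{-t}\bar u$ extends to a linear isometry $J$ from the closed span of all translates of $u$ into $L^2(G)$. Set $J=0$ on the orthogonal complement, which is also translation invariant. Then $\|J\|=1$ and $JS_t=S_{-t}J$ for all $t\in G$.

Let

$$\mathcal M=cl\,\mathrm{Span}\{S_tu:t\in G^+\},\qquad \mathcal K=\mathcal H\ominus\mathcal M.$$

By (3.1) and (3.2), $\Gamma S_tu=\sigma PS_{-t}\bar u$ for $t\in G^+$. Consequently

$$\Gamma f=\sigma PJf\quad\text{and}\quad\|Jf\|=\|f\|,\qquad f\in\mathcal M. \tag{3.3}$$

**LEMMA 3.2.** $\dim\mathcal K=n$.

*Proof.* By (3.3), $\|\Gamma f\|\le\sigma\|f\|$ on $\mathcal M$. So $\mathcal M$ meets the span of the first $n$ singular vectors only in $0$, and $\dim\mathcal K\ge n$.

For the opposite inequality, define for $g\in\mathcal H$

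$$Cg=S_h(u*g)=\int_{G^+}g(t)\,S_{t+h}u\,dt.$$

Then $Cg\in\mathcal M$, and applying $J$ under the integral gives

$$JCg(x)=\int_{G^+}g(t)\,\overline{u(x+t+h)}\,dt=\langle g,S_{-x-h}u\rangle. \tag{3.4}$$

(For compactly supported $g$, the integral defining $Cg$ converges absolutely in $L^2$. Both claims extend to all $g$ by Young's inequality, since $u\in L^1$.)

If $x\in G$ is negative, then $-x-h\in G^+$. Hence for $g\in\mathcal K$ the right side of (3.4) vanishes at all negative $x$, that is, $JCg\in\mathcal H$. Also $Ju=\bar u\in\mathcal H$. Thus (3.3) gives

$$\Gamma f=\sigma Jf\quad\text{and}\quad\|\Gamma f\|=\sigma\|f\|,\qquad f\in\mathcal N:=\mathbb Cu+C\mathcal K. \tag{3.5}$$

A non-zero $f$ orthogonal to the first $n+1$ singular vectors has $\|\Gamma f\|<\sigma\|f\|$. Therefore $\dim\mathcal N\le n+1$.

It remains to see that $(\lambda,g)\mapsto\lambda u+Cg$ is injective. If $\lambda u+Cg=0$, then

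$$\check u(w)\big(\lambda+e_w(h)\check g(w)\big)=0,\qquad w\in\Omega.$$

As $\check u\not\equiv0$, the second factor vanishes identically. Letting $w\to i\infty$ if $h=0$, or $w\to0$ if $h>0$, gives $\lambda=0$, and then $g=0$. So $1+\dim\mathcal K=\dim\mathcal N\le n+1$. □

### 3.3. Nodes and weights

Put

$$\mathcal E=\{\bar g:g\in\mathcal K\}=\Big\{F\in\mathcal H:\int Ff=0\text{ for all }f\in\mathcal M\Big\}.$$

We now obtain the required case of the AAK theorem. For $h=0$, compare [5, Theorems 5.7 and 5.9].

**THEOREM 3.3.** *Let $a\in L^1(G^+)$ and let $\sigma=\sigma_n$ be simple. Then $\check u$ has exactly $n$ zeroes $w_1,\dots,w_n$ in $\Omega$, counted with multiplicity. The functions $\partial_w^je_w$, where $w$ is a zero and $j$ is less than its multiplicity, form a basis of $\mathcal E$. Moreover, $\|\Gamma_{a-F}\|=\sigma$ for some $F\in\mathcal E$.*

*Proof.* For $t\in G^+$ we have

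$$\int(\partial_w^je_w)\,S_tu=\partial_w^j\big(e_w(t)\check u(w)\big).$$

So the chain $e_w,\dots,\partial_w^{m-1}e_w$ lies in $\mathcal E$ if and only if $\check u$ vanishes to order at least $m$ at $w$. The space $\mathcal E$ has dimension $n$ by Lemma 3.2, and it is invariant under $PS_{-t}$ because $S_t\mathcal M\subset\mathcal M$. By Lemma 3.1 it is spanned by the chains that it contains. The functions $\partial_w^je_w$ are linearly independent, so the first two assertions follow.

Next, let $D=\Gamma-\sigma PJ$, as an operator on $\mathcal H$. It vanishes on $\mathcal M$ by (3.3), so it has finite rank. It also satisfies $DS_t=PS_{-t}D$ for $t\in G^+$, since $PS_{-t}=PS_{-t}P$. By Lemma 3.1, its range consists of continuous functions on $G^+$. Thus $f\mapsto(Df)(0)$ is a bounded functional vanishing on $\mathcal M$, and it equals $\int Ff$ for some $F\in\mathcal E$. Now

$$(Df)(t)=(DS_tf)(0)=\int F\,S_tf=\Gamma_Ff(t).$$

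Hence $\Gamma_{a-F}=\sigma PJ|_{\mathcal H}$. This operator has norm $\sigma$, attained at $u$. □

To identify $F$, define for integrable $f$ and bounded $g$

$$B(f,g)=\int_{G^+}\!\int_{G^+}u(x+y+h)f(x)g(y)\,dy\,dx.$$

The next formula plays the role of a residue computation in the explicit solution of [1]. Its proof is the usual maximizing vector argument, applied to the vectors $Cg$.

**PROPOSITION 3.4.** *Suppose that the zeroes in Theorem 3.3 are distinct, and that $F=\sum_kc_ke_{w_k}$ satisfies $\|\Gamma_{a-F}\|=\sigma$. Then $B(e_{w_k},e_{w_k})\neq0$ and*

$$c_k=\frac{B(a,e_{w_k})}{B(e_{w_k},e_{w_k})},\qquad 1\le k\le n. \tag{3.6}$$

*Proof.* Let $T=\Gamma_{a-F}$ and $f=C\overline{e_{w_k}}\in\mathcal N$. Since $F\in\mathcal E$ and $f\in\mathcal M$, we have $\Gamma_Ff(t)=\int F\,S_tf=0$. By (3.5), $Tf=\sigma Jf$ and $\|Tf\|=\sigma\|f\|$. As $\sigma^2-T^*T\ge0$, this forces $T^*Tf=\sigma^2f$, which by (3.1) reads

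$$T\,\overline{Jf}=\sigma\bar f.$$

Both sides are continuous on $G^+$, being convolutions of an integrable and a bounded function, and $f(0)=0$. Evaluating at $0$ and using (3.4), we get

$$B(a-F,e_{w_k})=0. \tag{3.7}$$

On the other hand, integrating first along $x+y=\text{const}$ gives

$$B(e_v,e_w)=\kappa\,\frac{\check u(v)-\check u(w)}{v-w}\quad(v\ne w),\qquad B(e_w,e_w)=\kappa\,\check u'(w),$$

where $\kappa=-i$ if $h=0$ and $\kappa=h$ if $h>0$. The $w_k$ are simple zeroes of $\check u$, so the matrix $\big(B(e_{w_j},e_{w_k})\big)$ is diagonal and invertible. Now (3.7) gives (3.6). □

Note that neither the zeroes nor the quotients (3.6) change when $u$ is multiplied by a non-zero constant.

## 4. Convergence of Algorithm 1

We return to the notation of Section 2. Integrals are now with respect to Lebesgue measure.

**THEOREM 4.1.** *Let $A\in C_0(\mathbb R^+)$ and suppose that the singular value $\sigma_n$ of $\Gamma_A$ is simple.*

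*(i) We have $\sigma_n(N)\to\sigma_n$. For large $N$, the value $\sigma_n(N)$ is simple, there are exactly $n$ zeroes $z_k(N)$ counted with multiplicity, and none of them lies in $(-1,0]$. With a suitable numbering,*

$$\lim_{N\to\infty}\zeta_k(N)=\zeta_k,\qquad1\le k\le n.$$

*(ii) Weights $c_k$ satisfying (2.2) exist if and only if $\zeta_1,\dots,\zeta_n$ are distinct. In that case they are unique, weights $c_k(N)$ satisfying (2.1) exist and are unique for large $N$, and*

$$\lim_{N\to\infty}c_k(N)=c_k,\qquad1\le k\le n.$$

*Proof.* Let $A$ vanish on $[R,\infty)$, and put $h=1/N$ and $[x]=\lfloor Nx\rfloor/N$. The map $f\mapsto f([\,\cdot\,])$ identifies $L^2(G^+)$ isometrically with a space of step functions in $L^2(\mathbb R^+)$. The integral operator $\Gamma^N$ with kernel $A([x]+[y])$ acts as $\Gamma_{\mathcal S_NA}$ on this space, and vanishes on its orthogonal complement. These kernels are supported in $[0,R+1]^2$ and converge uniformly to $A(x+y)$. Hence, for every $j$,

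$$|\sigma_j(N)-\sigma_j|\le\|\Gamma^N-\Gamma_A\|\to0.$$

In particular $\sigma_n(N)$ is simple for large $N$, and Section 3 applies.

Let $u_N\in L^2(G^+)$ be a corresponding singular vector and $U_N=u_N([\,\cdot\,])$. Then $(\Gamma_A^*\Gamma_A-\sigma_n^2)U_N\to0$. Since $\sigma_n^2$ is an isolated simple eigenvalue, the component of $U_N$ orthogonal to $U$ tends to zero. By the note ending Section 3, we may multiply the $u_N$ by unimodular constants and assume that $U_N\to U$ in $L^2$. All these functions are supported in $[0,R+1]$, so

$$\check u_N(e^{i\zeta/N})=\int_0^{R+1}U_N(x)e^{i\zeta[x]}\,dx\ \longrightarrow\ \check U(\zeta)$$

uniformly on compact subsets of $\mathbb C^+$.

By Theorem 3.3, $\check U$ has $n$ zeroes $\zeta_1,\dots,\zeta_n$ in $\mathbb C^+$. By Hurwitz's theorem, the left side has $n$ zeroes converging to these, with multiplicities. For large $N$ they lie in the half strip $\{|\mathrm{Re}\,\zeta|<\pi N,\ \mathrm{Im}\,\zeta>0\}$, which $e^{i\zeta/N}$ maps conformally onto $\mathbb D\setminus(-1,0]$, with inverse $-iN\log z$. They thus give $n$ zeroes of $\check u_N$ in $\mathbb D$, and by Theorem 3.3 there are no others. This proves (i).

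If two of the $\zeta_k$ coincide, then $\Gamma_{A_{ap}}$ has rank at most $n-1$ for any choice of weights in (1.1). Then $\|\Gamma_{A-A_{ap}}\|\ge\sigma_{n-1}>\sigma_n$, so (2.2) has no solution.

Suppose now that the $\zeta_k$ are distinct. Then so are the $z_k(N)$ for large $N$. By Theorem 3.3 and Proposition 3.4, both sets of weights exist and are given by (3.6). The substitution $s=x+y+h$ puts the forms for the sampled and unsampled problems in the shape

$$B_N(f,g)=\int_0^{R+1}U_N(s)\int_0^{[s]}f([x])\,g\big([s]-[x]-\tfrac1N\big)\,dx\,ds,$$

$$B(f,g)=\int_0^{R+1}U(s)\int_0^sf(x)\,g(s-x)\,dx\,ds.$$

If $f_N\to f$ and $g_N\to g$ uniformly on $[0,R+1]$, with $f$ and $g$ continuous, then the inner integrals converge uniformly in $s$. Hence $B_N(f_N,g_N)\to B(f,g)$. By (i) we conclude that

$$c_k(N)=\frac{B_N(A,e^{i\zeta_k(N)x})}{B_N(e^{i\zeta_k(N)x},e^{i\zeta_k(N)x})}\ \longrightarrow\ \frac{B(A,e^{i\zeta_kx})}{B(e^{i\zeta_kx},e^{i\zeta_kx})}=c_k,$$

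the last denominator being non-zero by Proposition 3.4. □

*Remark.* Theorem 4.1 contains [5, Theorem 6.1]. Indeed, if $A\ne0$, then $\Gamma_A$ has infinite rank by Lemma 3.1, since its range consists of compactly supported functions. The hypothesis of [5] therefore makes every $\sigma_n$ simple. Part (ii) covers every case in which the weights of that theorem exist. Differentiability of $A$ was not used.

## 5. The error bound for Algorithm 2

The second algorithm in [5] takes its nodes from a combination of $A$ and $A'$. The following is [5, Theorem 7.1]. The proof there invokes a result that assumes distinct nodes. We also allow repeated nodes, with the usual convention that a node $\zeta$ of multiplicity $m$ contributes the functions $x^je^{i\zeta x}$, $0\le j<m$.

**THEOREM 5.1.** *Let $A\in C_0^1(\mathbb R^+)$, $r>0$ and $a=r^{1/2}A-r^{-1/2}A'$. Suppose that the singular value $\sigma_n(r)$ of $\Gamma_a$ is simple, with singular vector $u$. Let $\zeta_1,\dots,\zeta_n$ be the zeroes of $\check u$ in $\mathbb C^+$. Then the orthogonal projection $A_{ap}$ of $A$ onto the span of the exponentials with these nodes satisfies*

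$$\|A-A_{ap}\|_{L^2(\mathbb R^+)}\le\frac{\sigma_n(r)}{\sqrt2}.$$

*Proof.* We use Section 3 with $h=0$. The function $\phi(y)=r^{1/2}e^{-ry}$ has norm $1/\sqrt2$, and

$$\Gamma_a\phi(x)=-\int_0^\infty\frac{\partial}{\partial y}\big(A(x+y)e^{-ry}\big)\,dy=A(x).$$

By Theorem 3.3 the span in question is $\mathcal E$, so $f=\overline{A-A_{ap}}$ belongs to $\mathcal M$ and $\int A_{ap}f=0$. The symmetry of the kernel and (3.3) now give

$$\|f\|^2=\int Af=\int(\Gamma_a\phi)\,f=\int\phi\;\Gamma_af\le\frac{\sigma_n(r)}{\sqrt2}\,\|f\|.\qquad\square$$

*Remark.* The step from convergence of operators to convergence of zeroes in Section 4 follows the outline of [5]. For the related question of how AAK approximants on the circle depend on the symbol, see [7].
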